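# Second order limits for subsample quantiles by conditioning on signs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X_1,\dots,X_n$ be i.i.d. with a distribution function $F$ satisfying $F(q+t)=\alpha+ft+o(|t|^{3/2})$ as $t\to0$, where $0<\alpha<1$ and $f>0$. Knight and Bassett found the joint limit law of the Bahadur-Kiefer remainders of two estimators of $q$: the sample quantile, and a weighted average of the quantiles of a fixed number of disjoint blocks. This note gives a short proof of their theorem that needs neither weak convergence of processes nor a limit theorem for minimizers. After conditioning on the signs of the $X_j-q$, it is enough to expand the characteristic function of a sum of independent variables. The proof applies to any fixed number of nonrandom subsamples whose relative sizes have positive limits and whose relative overlaps converge. The optimal combination of the two estimators, also due to Knight and Bassett, then follows from the Cauchy-Schwarz inequality.

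## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution function $F$, and fix $0<\alpha<1$. Throughout, the $\alpha$ quantile $q$ of $F$ is assumed to satisfy

$$F(q+t)-\alpha=ft+o(|t|^{3/2})\quad\text{as }t\to0,\qquad\text{with } f>0. \tag{1}$$

In particular, $F(q)=\alpha$ and $F$ has no atom at $q$. A sample quantile $\widehat q_n$ is any measurable choice of minimizer in $t$ of $\sum_j\rho_\alpha(X_j-t)$, where $\rho_\alpha(x)=x(\alpha-I[x<0])$. Splitting the data into $k$ blocks, with sizes $n_1,\dots,n_k$ and sample quantiles $\widehat q_n^{(1)},\dots,\widehat q_n^{(k)}$, gives a second estimator

$$\bar q_n=\sum_{a=1}^k\frac{n_a}{n}\,\widehat q_n^{(a)}.$$

The Bahadur-Kiefer remainders (Bahadur, 1966; Kiefer, 1967) of the two estimators are

$$\widehat R_n=\sqrt n(\widehat q_n-q)-L_n,\qquad \bar R_n=\sqrt n(\bar q_n-q)-L_n, \tag{2}$$

where $L_n=(f\sqrt n)^{-1}\sum_{j=1}^n(\alpha-I[X_j\le q])$.

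Kiefer (1967) obtained the limit law of $n^{1/4}\widehat R_n$ for twice differentiable $F$. The main theorem of Knight and Bassett (n.d., Theorem 2) gives the joint limit law of $n^{1/4}(\widehat R_n,\bar R_n)$ under (1). It implies that a suitable combination of $\widehat q_n$ and $\bar q_n$ is closer to linear than $\widehat q_n$ itself.

Their proof has three parts. The objective functions are approximated by quadratics. The approximation errors are written as integrals of local empirical processes, which converge to Brownian motions independent of the limiting linear terms. Finally, the delta method of Knight (1998) carries this convergence over to the minimizers. One could instead evaluate the local empirical processes at the sample quantiles, but this still requires tightness of those processes, since the evaluation points depend on them.

The proof below dispenses with all three parts. Whether a remainder lies below a given level is decided by an empirical distribution function at a single point. That point is random, but it depends only on the signs of the $X_j-q$. Given the signs, it is a constant, and the observations are still independent. The only limit theorems needed are the central limit theorem for bounded summands and the continuity theorem for characteristic functions.

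The two devices involved are old. Ghosh (1971) converted events about a quantile into events about a count to show that $\widehat R_n=o_p(1)$. Conditioning followed by a normal approximation to a count goes back, as I recall, to Kiefer's one-sample argument. The closest work I have consulted is Gribkova and Helmers (2011), who condition on the number of observations below $q$ and pass to a binomial count to obtain tail bounds for a single remainder. The contribution here is to use these devices to get the joint law of all the remainders from one calculation, in which the full sample is just another subsample.

Section 2 sets up the notation and two elementary facts. Section 3 proves the limit theorem, section 4 finds the optimal combination, and section 5 comments on the scope of the argument.

## 2 Quantiles from subsamples; first order terms

Fix $k\ge0$. For each $n$, let $J_0,\dots,J_k$ be nonempty, nonrandom subsets of $\{1,\dots,n\}$, which may overlap. Write $n_a=|J_a|$ and assume that, for all $a$ and $b$,

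$$\frac{n_a}{n}\to\lambda_a>0,\qquad \frac{n\,|J_a\cap J_b|}{n_an_b}\to\gamma_{ab}. \tag{3}$$

Let $F_{na}$ be the empirical distribution function of $\{X_j:j\in J_a\}$, and let $\widehat q_n^{(a)}$ be a sample quantile of these observations. The normalized linear terms and remainders are

$$T_{na}=\sqrt n\,\{\alpha-F_{na}(q)\},\qquad Z_{na}=n^{1/4}\left\{f\sqrt n\,(\widehat q_n^{(a)}-q)-T_{na}\right\}.$$

The vector $T_n=(T_{na})$ is a sum of $n$ independent centred vectors that are uniformly $O(n^{-1/2})$. By the central limit theorem,

$$T_n\xrightarrow{d}T\sim\mathcal N\big(0,\ \alpha(1-\alpha)(\gamma_{ab})\big). \tag{4}$$

The convex function minimized by $\widehat q_n^{(a)}$ has right derivative $n_a\{F_{na}(t)-\alpha\}$ at $t$. Hence, for every choice of minimizer, and whether or not there are ties,

$$F_{na}(t)>\alpha\quad\Longrightarrow\quad\widehat q_n^{(a)}\le t\quad\Longrightarrow\quad F_{na}(t)\ge\alpha. \tag{5}$$

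## 3 Second order theory

Let

$$c(s,t)=\tfrac12\left(|s|+|t|-|s-t|\right),$$

which equals $\min(|s|,|t|)$ if $st>0$ and $0$ otherwise. This is the covariance function of standard two-sided Brownian motion. For $u\in\mathbb R^{k+1}$, let $\Sigma(u)$ be the matrix with entries $\gamma_{ab}\,c(u_a,u_b)$. As the entrywise product of two covariance matrices, it is a covariance matrix.

**THEOREM 1.** Under (1) and (3), $Z_n\xrightarrow{d}Z$, where $Z$ given $T$ is $\mathcal N(0,\Sigma(T))$ and $T$ is as in (4).

*Proof.* Fix $x\in\mathbb R^{k+1}$ and put

$$t_a=q+\frac{T_{na}+n^{-1/4}x_a}{f\sqrt n},\qquad Y_{na}=n^{3/4}\{F_{na}(t_a)-\alpha\}.$$

Then $Z_{na}\le x_a$ exactly when $\widehat q_n^{(a)}\le t_a$. By (5), with inequalities read coordinatewise,

$$P(Y_n>0)\le P(Z_n\le x)\le P(Y_n\ge0).$$

Each $Z_a$ has a continuous distribution, because $T_a\ne0$ almost surely. It therefore suffices to prove that $Y_n\xrightarrow{d}x-Z$, since both bounds then tend to $P(Z\le x)$.

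Let $E^*$ denote expectation given the indicators $I[X_j\le q]$, $1\le j\le n$. Given these, $T_n$ and the $t_a$ are constants and the $X_j$ are independent. The conditional law of $X_j$ has a density $w_j(y)$ with respect to $F$, equal to $I[y\le q]/\alpha$ if $X_j\le q$ and to $I[y>q]/(1-\alpha)$ otherwise. For nonrandom $J\subseteq\{1,\dots,n\}$,

$$\sum_{j\in J}w_j(y)=|J|+O_p(\sqrt n)\quad\text{uniformly in }y, \tag{6}$$

because on each side of $q$ the sum is a binomial count divided by its success probability.

Put $g_a(y)=I[y\le t_a]-I[y\le q]$. Since $t_a-q=O_p(n^{-1/2})$, condition (1) gives

$$p_a:=\int g_a\,dF=n^{-1/2}T_{na}+n^{-3/4}x_a+o_p(n^{-3/4}). \tag{7}$$

Up to sign, $g_a$ is the indicator of the interval between $q$ and $t_a$, so

$$\int|g_a|\,dF=|p_a|=O_p(n^{-1/2}),\qquad\int g_ag_b\,dF=c(p_a,p_b). \tag{8}$$

For fixed $\theta\in\mathbb R^{k+1}$, we have the identity

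$$\theta^\top Y_n=\sum_{j=1}^n\eta_j-n^{1/4}\theta^\top T_n,\qquad\text{where}\quad \eta_j=\sum_{a:\,j\in J_a}\theta_a\frac{n^{3/4}}{n_a}\,g_a(X_j).$$

The $\eta_j$ are conditionally independent. Integrating $g_a$ and $g_ag_b$ against (6), and using (7) and (8), gives

$$\begin{aligned}
\sum_jE^*\eta_j&=\sum_a\theta_a\frac{n^{3/4}}{n_a}\{n_ap_a+O_p(1)\}
=n^{1/4}\theta^\top T_n+\theta^\top x+o_p(1),\\
\sum_jE^*\eta_j^2&=\sum_{a,b}\theta_a\theta_b\frac{n^{3/2}}{n_an_b}\{|J_a\cap J_b|\,c(p_a,p_b)+O_p(1)\}
=\theta^\top\Sigma(T_n)\theta+o_p(1).
\end{aligned}$$

The last equality uses (3) and $\sqrt n\,c(p_a,p_b)=c(\sqrt n\,p_a,\sqrt n\,p_b)=c(T_{na},T_{nb})+o_p(1)$.

Since the $w_j$ are bounded by a constant, (8) also gives $\max_jE^*|\eta_j|^r=O_p(n^{-r/4-1/2})$ for $r=1,2,3$. Thus, uniformly in $j$, we have $E^*e^{i\eta_j}=1+O_p(n^{-3/4})$ and, by Taylor's formula for the exponential and the logarithm,

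$$\log E^*e^{i\eta_j}=iE^*\eta_j-\tfrac12E^*\eta_j^2+O_p(n^{-5/4}).$$

Summing over $j$ and exponentiating,

$$E^*e^{i\theta^\top Y_n}=\exp\left\{i\theta^\top x-\tfrac12\theta^\top\Sigma(T_n)\theta\right\}+o_p(1).$$

The $o_p(1)$ term has modulus at most 2, so its expectation tends to zero. By (4),

$$Ee^{i\theta^\top Y_n}\to E\exp\left\{i\theta^\top x-\tfrac12\theta^\top\Sigma(T)\theta\right\}=Ee^{i\theta^\top(x-Z)}.$$

Hence $Y_n\xrightarrow{d}x-Z$. □

Knight and Bassett's theorem follows by writing this limit in terms of Brownian motions. They assume $n_a/n=\lambda_a+o(n^{-1/4})$, but convergence of $n_a/n$ is enough.

**THEOREM 2.** Split the sample into $k$ nonempty, nonrandom, disjoint blocks, with $k$ fixed. Suppose that

(a) $F$ satisfies (1), and

(b) $n_a/n\to\lambda_a\ge0$ for $a=1,\dots,k$.

Then the remainders in (2) satisfy $n^{1/4}(\widehat R_n,\bar R_n)\xrightarrow{d}(\widehat R_0,\bar R_0)$, where

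$$\widehat R_0=\frac1f\sum_{a=1}^k\lambda_a^{1/4}B_a\!\left(\frac{\lambda_a^{1/2}W}{f}\right),\qquad
\bar R_0=\frac1f\sum_{a=1}^k\lambda_a^{1/4}B_a\!\left(\frac{W_a}{f}\right).$$

Here $W_1,\dots,W_k,B_1,\dots,B_k$ are independent, $W_a\sim\mathcal N(0,\alpha(1-\alpha))$, and $W=\sum_a\lambda_a^{1/2}W_a$. Each $B_a$ is a two-sided Brownian motion with $B_a(0)=0$ and $E[(B_a(s)-B_a(t))^2]=f|s-t|$.

*Proof.* Let $J_0$ index the full sample and $J_1,\dots,J_k$ the blocks. Since $\sum_{a\ge1}(n_a/n)T_{na}=T_{n0}=fL_n$,

$$f\,n^{1/4}(\widehat R_n,\bar R_n)=\Big(Z_{n0},\ \sum_{a=1}^k\frac{n_a}{n}Z_{na}\Big). \tag{9}$$

Apply Theorem 1 to $J_0$ and the blocks with $\lambda_a>0$. For these, $\gamma_{00}=\gamma_{0a}=1$, $\gamma_{aa}=1/\lambda_a$, and $\gamma_{ab}=0$ for distinct blocks. The limit can be realized as

$$T_0=W,\qquad T_a=\lambda_a^{-1/2}W_a,\qquad Z_0=f\widehat R_0,\qquad Z_a=\lambda_a^{-3/4}B_a(W_a/f).$$

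Indeed, given $W_1,\dots,W_k$, this $Z$ is centred normal. Its coordinates for distinct blocks are independent, and

$$\operatorname{Var}Z_0=|T_0|,\qquad\operatorname{Var}Z_a=|T_a|/\lambda_a,\qquad\operatorname{Cov}(Z_0,Z_a)=\lambda_a^{-1/2}c(\lambda_a^{1/2}W,W_a)=c(T_0,T_a).$$

These are the entries of $\Sigma(T)$. The sum of $\lambda_aZ_a$ over these blocks is $f\bar R_0$, as required.

It remains to discard any block with $\lambda_a=0$. Its term in (9) is $f\,(n_a/n)^{1/4}$ times the normalized remainder $m^{1/4}\widehat R_m$ of a sample of size $m=n_a$. Theorem 1 for a single sample, applied to the smallest and largest minimizers, shows that these normalized remainders are tight over all $m\ge1$. The term is therefore $o_p(1)$. □

## 4 Combining the two estimators

The estimator $t\,\widehat q_n+(1-t)\,\bar q_n$ has limiting normalized remainder $t\widehat R_0+(1-t)\bar R_0$. Knight and Bassett (n.d., Theorem 3) minimize its variance by considering local minima in $(\lambda_1,\dots,\lambda_k)$ and then comparing values of $k$. A single inequality handles all splits at once.

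**THEOREM 3.** For every $k$, every real $t$, and all non-negative $\lambda_1,\dots,\lambda_k$ with sum 1, the limits in Theorem 2 satisfy

$$\frac{\operatorname{Var}[t\widehat R_0+(1-t)\bar R_0]}{\operatorname{Var}[\widehat R_0]}\ge\sqrt2-\frac12.$$

Equality holds if and only if two of the $\lambda_a$ equal $1/2$ and $t=1/\sqrt2$.

*Proof.* Put $u_a=\sqrt{\lambda_a}$, $v_a=\sqrt{1-\lambda_a}$, $A=\sum u_a$, $D=\sum u_av_a$ and $\kappa=E|W|/f^2$. Conditioning on the $W_a$, and noting that $W_a-u_aW$ is distributed as $v_aW$, we find

$$\operatorname{Var}\widehat R_0=\kappa,\qquad\operatorname{Var}\bar R_0=\kappa A,\qquad
\operatorname{Cov}(\widehat R_0,\bar R_0)=\frac1{f^2}\sum_au_a\,Ec(u_aW,W_a)=\frac\kappa2(1+A-D).$$

With $s=1-t$ and $r_a=u_a+v_a\in[1,\sqrt2]$, the ratio in the theorem is therefore

$$1-Ms+Ds^2,\qquad\text{where}\quad M=1+D-A=\sum_au_a(r_a-1).$$

If $D=0$, then one $\lambda_a$ equals 1, so $M=0$ and the ratio is 1. Otherwise the minimum over $s$ is $1-M^2/(4D)$, attained only at $s=M/(2D)$. Since $\sum u_a^2=1$ and $r_a^2-1=2u_av_a$, the Cauchy-Schwarz inequality gives

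$$M^2\le\sum_a(r_a-1)^2=\sum_a2u_av_a\,\frac{r_a-1}{r_a+1}\le2(\sqrt2-1)^2D.$$

The ratio is thus at least $1-(\sqrt2-1)^2/2=\sqrt2-1/2$.

Equality forces $r_a=\sqrt2$ whenever $u_av_a>0$, so two of the $\lambda_a$ equal $1/2$. In that case $D=1$ and $M=2-\sqrt2$, and the bound is attained at $s=1-1/\sqrt2$. □

Theorem 1 gives similar formulas for overlapping subsamples.

**EXAMPLE 1.** Take $n$ divisible by 4, and form four subsamples by omitting each quarter of the data in turn. Knight and Bassett discuss the average of the four sample quantiles to first order. Its linear term is $L_n$, and its normalized remainder is the average of the four $Z_{na}/f$. Here $\gamma_{aa}=4/3$ and $\gamma_{ab}=8/9$ for $a\ne b$. Under (1), Theorem 1 gives $E[Z_aZ_b]=\gamma_{ab}\,Ec(T_a,T_b)$. The variance of the limiting remainder, relative to $\operatorname{Var}\widehat R_0$, is therefore

$$\frac14\cdot\frac43\cdot\frac2{\sqrt3}+\frac34\cdot\frac89\left(\frac2{\sqrt3}-\frac{\sqrt2}3\right)=\frac2{\sqrt3}-\frac{2\sqrt2}9\approx0.8404.$$

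This is below the value $\sqrt2-1/2\approx0.9142$ of Theorem 3. ◇

## 5 Closing observations

The Brownian motions in Theorem 2 serve only to describe a conditional covariance matrix. The function $c$ arises in (8) as the probability of the intersection of two intervals with a common endpoint. The smoothness of $F$ enters only through (7), so $F$ need not be continuous or strictly increasing in any neighbourhood of $q$.

The argument is finite-dimensional, and it keeps the number of subsamples fixed. Knight and Bassett also discuss running quantiles, bagging and subagging, where that number grows with $n$. Those estimators lie outside their Theorem 2 and are not treated here.

## References

Bahadur, R.R. (1966) A note on quantiles in large samples. *Annals of Mathematical Statistics.* **37**, 577-580.

Ghosh, J.K. (1971) A new proof of the Bahadur representation of quantiles and an application. *Annals of Mathematical Statistics.* **42**, 1957-1961.

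Gribkova, N. and Helmers, R. (2011) On the Bahadur-Kiefer representation for intermediate sample quantiles. arXiv:1106.2260.

Kiefer, J. (1967) On Bahadur's representation of sample quantiles. *Annals of Mathematical Statistics.* **38**, 1323-1342.

Knight, K. (1998) A delta method approach to Bahadur-Kiefer theorems. *Scandinavian Journal of Statistics.* **25**, 555-568.

Knight, K. and Bassett, G.W. (n.d.) Second order improvements of sample quantiles using subsamples. Manuscript, www.utstat.utoronto.ca/keith/papers/subsample.pdf.
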